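\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{--- Lemma}
\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\pf}{\noindent\textbf{Proof\,: }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Mixtures of Three Riemannian Gaussian Distributions\\ Can Have Exponentially Many Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixtures of Riemannian Gaussian distributions were proposed by Said, Bombrun, Berthoumieu and Manton as a model for data in the space $\Pm$ of $m\times m$ symmetric positive definite matrices. Each component of such a mixture is meant to describe one cluster. The present paper asks how many modes the mixture can have. In a Euclidean space of any dimension, three Gaussian components with a common covariance produce at most four modes. On $\Pm$, it is shown that three components, with equal weights and equal dispersions, can produce $2^{\lfloor m/4\rfloor}$ modes. By contrast, the number of non-degenerate modes of a Wishart mixture with a fixed number of components is polynomial in $m$. The result follows from a universality property. The modes of a mixture of $M$ components are those of a function on the probability simplex, equal to the entropy plus a convex function. As soon as $M\geq 3$, every convex function on the central part of the simplex arises in the limit. A second consequence is that the largest number of modes separated by valleys of logarithmic depth $\eta$, over all $m$, has exact order $\eta^{-(M-1)/2}$.
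\end{abstract}
\begin{IEEEkeywords}
Symmetric positive definite matrices, Riemannian Gaussian distribution, mixture, number of modes, centre of mass, Busemann function
\end{IEEEkeywords}

\section{Introduction}
Let $\Pm$ be the space of $m\times m$ real symmetric positive definite matrices, and let $d$ be Rao's (affine-invariant) distance on this space. Said, Bombrun, Berthoumieu and Manton~\cite{said} model data in $\Pm$ by \textit{mixtures of Riemannian Gaussian distributions}. With respect to Riemannian volume, these have densities
\begin{equation}\label{eq:mixture}
p(Y)=\sum_{\mu=1}^M \frac{\varpi_\mu}{\zeta(\sigma_\mu)}\,\exp\left[-\frac{d^{\,2}(Y,\bar Y_\mu)}{2\sigma_\mu^2}\right]
\end{equation}
where the weights $\varpi_\mu>0$ add up to $1$, the $\bar Y_\mu\in\Pm$ are centres, the $\sigma_\mu>0$ are dispersions, and $\zeta$ is a normalising factor. A mixture will be called \textit{balanced} if all its weights are equal and all its dispersions are equal.

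In~\cite{said}, and in the extension of that work to other symmetric spaces~\cite{said2}, a cluster is identified with a component of (\ref{eq:mixture}). In mean shift methods, which are also applied to data in $\Pm$~\cite{meer}, a cluster is identified with a \textit{mode}, that is, a local maximum of the density. It is natural to ask how far apart these two notions can be. \textit{Does the number of components of (\ref{eq:mixture}) control the number of its modes?} This question does not seem to have been considered before.

Its Euclidean counterpart has a long history. Duistermaat observed that three isotropic Gaussian components can produce four modes, (see~\cite{cpw}), and Edelsbrunner, Fasy and Rote obtained a superlinear number of modes from $M$ such components~\cite{efr}. Am\'endola, Engstr\"om and Haase bounded the number of non-degenerate modes~\cite{aeh}, and finiteness of the number of all modes is proved in~\cite{ar}. Most recently, Okahara and Kobayashi showed that three components with a common covariance never have more than four modes~\cite{ok}.

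The number of Euclidean modes can grow with the dimension, when the components have covariance matrices of different shapes~\cite{rayren}. For isotropic components, which are the analogue of those in (\ref{eq:mixture}), it cannot. Indeed, all the modes then lie in the affine hull of the $M$ centres. The same is true on $\Pm$ if Rao's distance is replaced by the log-Euclidean distance. With Rao's distance, it remains true for $M=2$. In this case, the modes lie on the geodesic through the two centres, along which (\ref{eq:mixture}) is a positive combination of two univariate normal densities, so there are at most two of them~\cite{rayren}.

The present paper shows that the answer is negative for $M=3$. Its main result is Proposition \ref{prop:exp}, according to which
\begin{center}
\textit{a balanced mixture of three Riemannian Gaussian distributions on $\Pm$ can have $2^{\lfloor m/4\rfloor}$ non-degenerate modes.}
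\end{center}
For example, three components on $\mathcal{P}_{48}$ can have more than four thousand modes. Proposition \ref{prop:upper} provides two points of comparison. First, for fixed $M$, the number of non-degenerate modes of (\ref{eq:mixture}) is at most $2^{O(m^2)}$. Second, for the Wishart mixtures which serve as a benchmark in~\cite{said}, it is at most polynomial in $m$.

The main result is derived from a description of the shapes which a mixture can take. Section \ref{sec:profile} attaches to each mixture a function $h$ on the probability simplex, called its \textit{profile}. By Proposition \ref{prop:profile}, the modes of $p$ correspond exactly to the local maxima of $h$, and
$$
h(w)=H(w)+\psi(w)
$$
where $H$ is the entropy and $\psi$ is convex. For a Euclidean mixture with a common covariance, $\psi$ is a quadratic polynomial. Proposition \ref{prop:universal} states that, for balanced mixtures of $M\geq3$ components on the spaces $\Pm$, \textit{every} convex function on
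\begin{equation}\label{eq:W}
W=\left\lbrace w\in\mathbb{R}^M \,:\, w_1+\ldots+w_M=1\,,\ \ 0<w_\mu<1/2 \ \mbox{ for all }\mu\right\rbrace
\end{equation}
is a limit of such functions $\psi$, up to additive constants. The underlying Proposition \ref{prop:realise} keeps track of the dimension. It realises on $\mathcal{P}_{2n}$ the value function of any bounded parametric linear program with $n$ variables and constraints of the form $x_i-x_j\leq c_{ij}$. Such a value function may have exponentially many linear pieces, and each piece can be made to carry a mode.

Universality also determines how pronounced the modes can be. Proposition \ref{prop:separated} shows that modes separated by valleys of logarithmic depth $\eta$ give a packing of the simplex by Kullback-Leibler balls of radius $\eta$, and that every such packing by closed balls inside $W$ is realised by some mixture. The largest number of these modes therefore has exact order $\eta^{-(M-1)/2}$.

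Several ingredients are borrowed. The reduction of a mixture to a function on the simplex goes back to the ridgeline manifold of Ray and Lindsay~\cite{raylindsay}. It is used here in the free energy form of Neal and Hinton~\cite{neal}, as it is in~\cite{ok} for Euclidean mixtures. Weighted sums of Busemann functions were studied by Kapovich, Leeb and Millson~\cite{klm}. The use of three subspaces to identify two copies of a vector space, in Appendix \ref{app:double}, is classical in linear algebra~\cite{gp}. The polyhedron of Paragraph \ref{subsec:exp} is a variant of the folding constructions of Ben-Tal and Nemirovski~\cite{btn} and Yarotsky~\cite{yarotsky}, and is in the spirit of the network flow examples of Zadeh~\cite{zadeh} and of Disser and Skutella~\cite{ds}. The new step is Proposition \ref{prop:realise}, which stores a whole linear program in the relative position of three matrices.

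Two limitations should be noted. The gap between the exponents $m/4$ and $O(m^2)$ is left open. Also, the construction proceeds by limits, in which the centres move far apart and the dispersion grows. It makes no claim about mixtures fitted to any particular data set.

\section{Geometry of positive definite matrices at large distances}\label{sec:geo}
Paragraph \ref{subsec:rao} recalls the required properties of Rao's distance. Paragraph \ref{subsec:busemann} describes what becomes of the squared distance to a centre, when this centre is sent to infinity.

Throughout, $\dagger$ denotes the transpose, $Y\cdot A=A^\dagger YA$, and $Y\preceq Z$ means that $Z-Y$ is positive semidefinite. The Euclidean scalar product and norm are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. For a vector $x$, the diagonal matrix with entries $e^{x_i}$ is written $e^x$.

\subsection{Rao's distance and centres of mass}\label{subsec:rao}
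The following facts may be found in~\cite{said}\cite{bhatia}. Rao's distance is given by
$$
d^{\,2}(Y,Z)=\tr\,[\log(Y^{-1/2}ZY^{-1/2})]^2
$$
and satisfies $d(Y\cdot A,Z\cdot A)=d(Y,Z)$ for invertible $A$. The function $Y\mapsto d^{\,2}(Y,Z)$ is smooth and strongly convex along geodesics. Its gradient is $-2\,\Log_Y(Z)$, where
$$
\Log_Y(Z)=Y^{1/2}\log(Y^{-1/2}ZY^{-1/2})\,Y^{1/2}
$$
is a tangent vector of length $d(Y,Z)$. The map $\Log_Y$ is a diffeomorphism from $\Pm$ onto the tangent space at $Y$.

A weighted sum of squared distances therefore has a unique stationary point, which is its global minimiser. This is the weighted \textit{centre of mass}. It depends continuously on the weights and on the points.

\subsection{Busemann functions}\label{subsec:busemann}
Let $\Delta_j(Y)$ be the leading $j\times j$ minor of $Y$, with $\Delta_0=1$. Let $\Lambda(Y)\in\mathbb{R}^m$ be the vector with entries $\log(\Delta_j(Y)/\Delta_{j-1}(Y))$. Clearly,
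\begin{equation}\label{eq:shift}
\Lambda(Y\cdot e^{x/2})=\Lambda(Y)+x
\end{equation}
The ratio $\Delta_j/\Delta_{j-1}$ is the minimum of $v^\dagger Yv$ over vectors with $v_j=1$ and $v_i=0$ for $i>j$. It is thus monotone and homogeneous in $Y$. Accordingly, for any vector $s$ and any invertible $A$,
\begin{equation}\label{eq:lip}
e^{-r}Z\preceq Y\preceq e^{r}Z\quad\Longrightarrow\quad
\left|\langle s,\Lambda(Y\cdot A)\rangle-\langle s,\Lambda(Z\cdot A)\rangle\right|\,\leq\, r\,|s|_1
\end{equation}
where $|s|_1=\sum_j|s_j|$. It will be essential that this bound does not depend on $A$.

In this paper, a \textit{Busemann function} is a function of the form
\begin{equation}\label{eq:busemann}
B(Y)=\langle s,\Lambda(Y\cdot A)\rangle+c\hspace{1cm}s_1\geq\ldots\geq s_m
\end{equation}
with $A$ invertible and $c\in\mathbb{R}$. The vector $s$, which may be zero, is called its \textit{slope}. The name is justified by a classical calculation, (see~\cite{bh}, Chapter II.10), which is repeated in the next proof.

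\begin{proposition}[Centres at infinity]\label{prop:limit}
Let $B_1,\ldots,B_M$ be Busemann functions on $\Pm$, whose slopes all have the same norm $\rho>0$. There exist points $\bar Y_\mu(t)\in\Pm$, for $t>0$, such that, for every probability vector $w$,
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}\left\lbrace\min_Y\sum_\mu w_\mu\frac{d^{\,2}(Y,\bar Y_\mu(t))}{2t}-\frac{t\rho^2}{2}\right\rbrace=\inf_Y\sum_\mu w_\mu B_\mu(Y)
\end{equation}
\end{proposition}
\pf Let $B$ be one of the $B_\mu$, written as in (\ref{eq:busemann}). By (\ref{eq:shift}), replacing $A$ with $A\,e^{cs/2\rho^2}$ reduces to the case $c=0$. Put $\bar Y(t)=e^{-ts}\cdot A^{-1}$. For fixed $Y$, let $X=Y\cdot A$ and
$$
\delta(t)=d(Y,\bar Y(t))-t\rho=d(X,e^{-ts})-t\rho
$$
The triangle inequality shows that $\delta$ is non-increasing.

Group the indices into the maximal blocks on which $s$ is constant. Write $X=LDL^\dagger$, with $D$ block diagonal, and $L$ block lower triangular with identity diagonal blocks. As $s$ decreases from each block to the next, $e^{ts/2}L^{-1}e^{-ts/2}\to I$. Hence, the distance from $L^{-1}e^{-ts}(L^{-1})^\dagger$ to $e^{-ts}$ tends to zero, and $d(X,e^{-ts})=d(D,e^{-ts})+o(1)$. Since $D$ commutes with $e^{-ts}$, one has $d^{\,2}(D,e^{-ts})=\tr[\log D+t\,\diag(s)]^2$. Thus, $\rho\,\delta(t)$ decreases to $\tr(\diag(s)\log D)$. This is equal to $B(Y)$, because $X$ and $D$ have the same leading minors at the end of each block. Now,
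$$
\frac{d^{\,2}(Y,\bar Y(t))}{2t}-\frac{t\rho^2}{2}=\rho\,\delta(t)+\frac{\delta^2(t)}{2t}
$$
is at least $B(Y)$ for every $t$, and converges to $B(Y)$. Pointwise convergence from above implies convergence of the infima, which is (\ref{eq:limit}). \epf

\section{The profile of a mixture}\label{sec:profile}
Paragraph \ref{subsec:def} reduces the study of the modes of (\ref{eq:mixture}) to that of a function of $M-1$ variables. Paragraph \ref{subsec:universal} determines which functions can be obtained in this way.

\subsection{Definition and relation to modes}\label{subsec:def}
Write (\ref{eq:mixture}) in the form $p=\sum_\mu e^{-E_\mu}$, and introduce the membership probabilities $\omega_\mu$,
$$
E_\mu(Y)=\frac{d^{\,2}(Y,\bar Y_\mu)}{2\sigma_\mu^2}+\log\frac{\zeta(\sigma_\mu)}{\varpi_\mu}\hspace{1.2cm}\omega_\mu(Y)=\frac{e^{-E_\mu(Y)}}{p(Y)}
$$
Let $\mathcal{S}$ be the closed simplex of probability vectors in $\mathbb{R}^M$. For $w\in\mathcal{S}$, let $\hat Y(w)$ be the minimiser of $\sum_\mu w_\mu E_\mu$. This is the centre of mass of the $\bar Y_\mu$, with weights proportional to $w_\mu/\sigma_\mu^2$. The \textit{profile} of the mixture is
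\begin{equation}\label{eq:profile}
h(w)=H(w)-\min_Y\sum_\mu w_\mu E_\mu(Y)\hspace{1.2cm}H(w)=-\sum_\mu w_\mu\log w_\mu
\end{equation}
The Kullback-Leibler divergence is denoted $\KL(v|w)=\sum_\mu v_\mu\log(v_\mu/w_\mu)$.

\begin{proposition}[Modes and profile]\label{prop:profile}
For any mixture (\ref{eq:mixture}), the function $h-H$ is convex, and
\begin{equation}\label{eq:sandwich}
\log p(Y)-\KL(w|\,\omega(Y))\,\leq\, h(w)\,\leq\,\log p(\hat Y(w))
\end{equation}
for all $Y$ and $w$. Moreover, $\omega$ and $\hat Y$ are inverse bijections between the modes of $p$ and the local maxima of $h$, and $h(\omega(Y))=\log p(Y)$ at each mode $Y$.
\end{proposition}
\pf The function $h-H$ is a maximum of linear functions, so it is convex. Consider
$$
F(w,Y)=H(w)-\sum_\mu w_\mu E_\mu(Y)=\log p(Y)-\KL(w|\,\omega(Y))
$$
Then, $h(w)=\max_YF(w,Y)=F(w,\hat Y(w))$, which gives (\ref{eq:sandwich}).

Let $w^*$ be a local maximum of $h$, and $Y^*=\hat Y(w^*)$. The concave function $F(\cdot,Y^*)$ lies below $h$ and agrees with it at $w^*$. It therefore attains its maximum at $w^*$. This means that $w^*=\omega(Y^*)$ and $h(w^*)=\log p(Y^*)$. For $Y$ near $Y^*$, it follows that $\log p(Y)\leq h(\omega(Y))\leq h(w^*)$, so $Y^*$ is a mode.

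Conversely, let $Y^*$ be a mode, and $w^*=\omega(Y^*)$. The gradient of $\log p$ at $Y^*$ is $-\sum_\mu w_\mu^*\nabla E_\mu(Y^*)$. Since it vanishes, $Y^*=\hat Y(w^*)$ and $h(w^*)=\log p(Y^*)$. For $w$ near $w^*$, it follows that $h(w)\leq\log p(\hat Y(w))\leq h(w^*)$. \epf

A stationary point is called non-degenerate if the Hessian at this point is invertible. The following proposition shows that degenerate points can be avoided, without leaving the class of balanced mixtures.

\begin{proposition}[Generic non-degeneracy]\label{prop:morse}
For almost every $(\bar Y_1,\ldots,\bar Y_M,\sigma)$, all stationary points of the balanced mixture with these parameters are non-degenerate.
\end{proposition}
\pf Up to a factor depending only on $\sigma$, the gradient of $p$ at $Y$ is $\sum_\mu e^{-|V_\mu|^2/2\sigma^2}V_\mu$, where $V_\mu=\Log_Y(\bar Y_\mu)$ and lengths are Riemannian. The map $V\mapsto e^{-|V|^2/2\sigma^2}V$ has invertible differential unless $|V|=\sigma$. Thus, as a function of $Y$ and of the parameters, the gradient is transverse to zero on the open set where $d(Y,\bar Y_\mu)\neq\sigma$ for some $\mu$. By the parametric transversality theorem, (see~\cite{hirsch}, Chapter 3), for almost all parameters, the stationary points in this set are non-degenerate.

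A stationary point outside this set must be the unweighted centre of mass of the $\bar Y_\mu$, and $\sigma$ must be its distance to $\bar Y_1$. This happens only for a null set of parameters. \epf

\subsection{Universality of profiles}\label{subsec:universal}
Assume from now on that $M\geq3$. The set $W$ of (\ref{eq:W}) is then a neighbourhood in $\mathcal{S}$ of the uniform vector.

A function $\psi:W\to\mathbb{R}$ will be called \textit{attainable on $\Pm$} if the following holds. For each compact subset of $W$ and each $\varepsilon>0$, there exist a balanced mixture of $M$ components on $\Pm$, with profile $h$, and a constant $c$, such that
\begin{equation}\label{eq:attain}
|\,h-c-(H+\psi)|\leq\varepsilon
\end{equation}
on this subset. The profile depends continuously on the parameters. So, by Proposition \ref{prop:morse}, the mixture can always be chosen to have only non-degenerate stationary points.

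Consider a non-empty polyhedron of the form
\begin{equation}\label{eq:Q}
Q=\lbrace x\in\mathbb{R}^n\,:\,x_i-x_j\leq c_{ij}\ \mbox{ for all } i\neq j\rbrace
\end{equation}
where $n\geq2$ and $c_{ij}\in\mathbb{R}\cup\lbrace+\infty\rbrace$.

\begin{proposition}[Realisation of linear programs]\label{prop:realise}
Let $\ell_1,\ldots,\ell_M$ be affine functions on $\mathbb{R}^n$ which are bounded on $Q$. Then, the function
\begin{equation}\label{eq:lp}
\psi(w)=-\min_{x\in Q}\,\sum_\mu w_\mu\ell_\mu(x)
\end{equation}
is attainable on $\Pm$, for every $m\geq2n$.
\end{proposition}
\pf The argument rests on two lemmas, which are proved in Appendices \ref{app:encode} and \ref{app:double}. Lemma \ref{lem:encode} encodes the linear program, magnified by a factor $T$, using two Busemann functions for each component. Lemma \ref{lem:double} merges each pair into a single Busemann function, at the price of doubling the size of the matrices. In both, $\Omega$ is a compact subset of $W$.

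\begin{lemma}[Encoding]\label{lem:encode}
For each $T\geq1$, there exist functions $f_1,\ldots,f_M$ on $\mathcal{P}_n$, each of which is a sum of two Busemann functions, such that
$$
\Big|\inf_Z\sum_\mu w_\mu f_\mu(Z)+T\psi(w)\Big|\leq C\hspace{1cm}\mbox{for }w\in\Omega
$$
The constant $C$, and the slopes of these $2M$ Busemann functions, do not depend on $T$.
\end{lemma}

\begin{lemma}[Doubling]\label{lem:double}
Let each of $f_1,\ldots,f_M$ be a sum of two Busemann functions on $\mathcal{P}_n$, and assume that $\sum_\mu w_\mu f_\mu$ is bounded below for each $w\in\Omega$. There exist Busemann functions $B_1,\ldots,B_M$ on $\mathcal{P}_{2n}$, whose slopes all have the same norm $\rho>0$, such that
$$
\Big|\inf_Y\sum_\mu w_\mu B_\mu(Y)-\inf_Z\sum_\mu w_\mu f_\mu(Z)\Big|\leq C'\hspace{1cm}\mbox{for }w\in\Omega
$$
The numbers $\rho$ and $C'$ depend only on $\Omega$ and on the $2M$ given slopes.
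\end{lemma}

Given a compact subset of $W$, choose $\Omega$ convex and containing this subset in its interior. The two lemmas show that $\psi_T(w)=-\inf_Y\sum_\mu w_\mu B_\mu(Y)/T$ satisfies $|\psi_T-\psi|\leq(C+C')/T$ on $\Omega$. Fix $T$ so that this is at most $\varepsilon/2$.

Apply Proposition \ref{prop:limit} to the Busemann functions $B_\mu/T$, and let $h_t$ be the profile of the balanced mixture with centres $\bar Y_\mu(t)$ and dispersion $\sigma=\sqrt t$. By (\ref{eq:limit}) and (\ref{eq:profile}),
\begin{equation}\label{eq:ht}
h_t(w)-H(w)+\log(M\zeta(\sigma))+\frac{t\rho^2}{2T^2}\ \longrightarrow\ \psi_T(w)\hspace{1cm}\mbox{as }t\to\infty
\end{equation}
for each $w\in\Omega$. The functions on the left are convex, so the convergence is uniform on compact subsets of the interior of $\Omega$, (see~\cite{rock}, Theorem 10.8). This gives (\ref{eq:attain}) for $m=2n$.

For $m>2n$, replace each centre $\bar Y_\mu$ by $\diag(\bar Y_\mu,I)$. The new centre of mass is $\diag(\hat Y(w),I)$, since this point is stationary. The profile therefore changes only by a constant. \epf

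The simplest choice of $Q$ already yields all convex functions.

\begin{proposition}[Universality]\label{prop:universal}
Let $M\geq3$.\\
(i) The maximum of any $L\geq2$ linear functions is attainable on $\mathcal{P}_{2L}$.\\
(ii) A function $g:W\to\mathbb{R}$ is a locally uniform limit of profiles of balanced mixtures of $M$ components, up to additive constants and with $m$ allowed to vary, if and only if $g-H$ is convex.
\end{proposition}
\pf For item (i), let $\psi(w)=\max_i\langle\xi^i,w\rangle$, and let $Q=\lbrace x_1\leq\ldots\leq x_L\leq x_1+1\rbrace$. Put $y_i=x_{i+1}-x_i$ for $i<L$, and $y_L=x_1+1-x_L$. As $x$ ranges over $Q$, the vector $y$ ranges over all probability vectors. Thus, $\psi$ is given by (\ref{eq:lp}), with $\ell_\mu=-\sum_i y_i\,\xi^i_\mu$.

In item (ii), convexity is necessary by Proposition \ref{prop:profile}. It is sufficient by item (i). Indeed, on a compact subset of $W$, a convex function is a uniform limit of maxima of finitely many affine functions, and an affine function on $\mathcal{S}$ is the restriction of a linear one. \epf

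\textbf{Remark\,:} The bound $1/2$ in (\ref{eq:W}) cannot be increased. Let $w_1>1/2$ and $d_\mu=d(\hat Y(w),\bar Y_\mu)$. For a balanced mixture, stationarity of $\hat Y(w)$ gives $w_1d_1\leq\sum_{\mu>1}w_\mu d_\mu$, so $d_1$ cannot exceed all the other $d_\mu$. On the other hand, the gradient of $h-H$ has entries $-d_\mu^{\,2}/2\sigma^2$, up to a common constant. When convex functions converge to a smooth function, so do their gradients. Therefore, $h-H$ cannot approximate $-w_1$ near $w$, even up to constants.

\section{The number of modes}\label{sec:modes}
Paragraph \ref{subsec:exp} contains the main result. Paragraph \ref{subsec:sep} counts the modes which are separated by valleys of a given depth. Paragraph \ref{subsec:upper} gives upper bounds in terms of $m$, for Riemannian Gaussian and for Wishart mixtures.

\subsection{Exponentially many modes}\label{subsec:exp}
In Proposition \ref{prop:universal}, each linear piece of $\psi$ costs one variable. In the next proof, each pair of variables doubles the number of pieces.

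\begin{proposition}[Exponential lower bound]\label{prop:exp}
For every $M\geq3$ and $m\geq4$, there exists a balanced mixture of $M$ Riemannian Gaussian distributions on $\Pm$ which has at least $2^{\lfloor m/4\rfloor}$ non-degenerate modes.
\end{proposition}
\pf Let $k=\lfloor m/4\rfloor$ and $n=2k$. Denote the coordinates of $\mathbb{R}^n$ by $a_1,b_1,\ldots,a_k,b_k$, and put $y_j=a_j-b_j$. Define $Q$ by
\begin{equation}\label{eq:fold}
|y_1|\leq1\hspace{1.2cm}a_{j+1},\,b_{j+1}\in[\,b_j-2^j,\,a_j\,]\quad\mbox{for }1\leq j<k
\end{equation}
These constraints are of the form (\ref{eq:Q}). They imply $|y_{j+1}|\leq y_j+2^j$, so all the $y_j$ are bounded on $Q$. Squaring these inequalities and adding them shows that, on $Q$,
\begin{equation}\label{eq:parabola}
y_k^2\,\leq\,q\hspace{1cm}\mbox{where}\hspace{1cm}q=1+\sum_{j=1}^{k-1}\left(2^{j+1}y_j+4^j\right)
\end{equation}
Note that $q$ is affine. Equality holds in (\ref{eq:parabola}) exactly when $y_1=\pm1$ and $y_{j+1}=\pm(y_j+2^j)$ for all $j<k$. By induction, the values of $y_j$ allowed by these relations are the odd integers of absolute value less than $2^j$. Each choice of signs occurs in $Q$, by placing $a_{j+1}$ and $b_{j+1}$ at the two ends of the interval in (\ref{eq:fold}), in either order. Thus, the values of $y_k$ at which equality can hold form the set $\mathcal{O}$ of the $2^k$ odd integers between $-2^k$ and $2^k$.

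Let $\xi=(1,-1,0,\ldots,0)\in\mathbb{R}^M$. For $\delta>0$, let $\psi$ be given by (\ref{eq:lp}), with
$$
\ell_\mu=\frac{\delta^2}{M}\,q-\delta\,\xi_\mu\,y_k
$$
Parameterise $\mathcal{S}$ by $w_\mu=(1+\delta v_\mu)/M$, where $\sum_\mu v_\mu=0$. For $v$ in a bounded set and small $\delta$, the point $w$ lies in $W$, and
$$
H(w)=\log M-\frac{\delta^2}{2M}\,|v|^2+O(\delta^3)\hspace{1.2cm}\psi(w)=\frac{\delta^2}{M}\,\max_Q\,\lbrace y_k\langle\xi,v\rangle-q\rbrace
$$
Since $|\xi|^2=2$, it follows that, uniformly on bounded sets as $\delta\to0$,
\begin{equation}\label{eq:g}
\frac{M}{\delta^2}\left(H(w)+\psi(w)-\log M\right)\ \longrightarrow\ g(v)=-\min_Q\left\lbrace\tfrac12\,|v-y_k\,\xi|^2+(q-y_k^2)\right\rbrace
\end{equation}
The function $g$ is continuous. By (\ref{eq:parabola}), it is non-positive, and vanishes exactly at the points $y\,\xi$ with $y\in\mathcal{O}$. The closed unit balls around these $2^k$ points are disjoint, and there is a $\gamma>0$ such that $g\leq-\gamma$ on their boundaries.

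Fix $\delta$ so small that the images of these balls lie in $W$, and that the error in (\ref{eq:g}) is less than $\gamma/4$ on them. Apply Proposition \ref{prop:realise} to the union of these images, with $\varepsilon=\delta^2\gamma/4M$. This gives a balanced mixture, with non-degenerate stationary points, whose profile is larger at the centre of each image than anywhere on its boundary. The profile thus has a local maximum inside each image. By Proposition \ref{prop:profile}, these correspond to $2^k$ distinct modes. \epf

\textbf{Remark\,:} These modes are much lower than the density at the centres, but they do not lie in the tails of the mixture. The probability that a sample has higher density than the lowest of them can be made arbitrarily small. Indeed, by (\ref{eq:ht}), for large $t$ such a sample lies within distance $2t\rho/T$ of a centre. By the polar expression of the volume element~\cite{said}, a ball of radius $r\geq1$ has volume between $ce^{cr}$ and $Ce^{Cr}$, where $c,C>0$ depend only on $m$. Taking $r=ct$ gives $\zeta(\sqrt t)\geq ce^{c^2t/2}$. Since $p\leq1/\zeta$, the probability in question is at most $(MC/c)\exp(2Ct\rho/T-c^2t/2)$. For large $T$, this tends to zero as $t\to\infty$.

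\subsection{Modes separated by valleys}\label{subsec:sep}
For $\eta>0$, call a family of modes \textit{$\eta$-separated} if every continuous path between two of them, say $Y_i$ and $Y_j$, contains a point where
$$
p\,\leq\,e^{-\eta}\,\min\lbrace p(Y_i),p(Y_j)\rbrace
$$
For a positive probability vector $w$, let $D(w,\eta)=\lbrace v\in\mathcal{S}:\KL(v|w)<\eta\rbrace$. Let $\bar D(w,\eta)$ be the same set with a non-strict inequality. Both sets are convex, and the second is compact.

\begin{proposition}[Separated modes and packings]\label{prop:separated}
Let $M\geq3$.\\
(i) If $Y_1,\ldots,Y_L$ are $\eta$-separated modes of a mixture (\ref{eq:mixture}), then the sets $D(\omega(Y_i),\eta)$ are pairwise disjoint.\\
(ii) Let $L\geq2$, and assume that $\bar D(w^1,\eta),\ldots,\bar D(w^L,\eta)$ are pairwise disjoint and contained in $W$. Then, some balanced mixture on $\mathcal{P}_{2L}$ has $\eta$-separated modes $Y_1,\ldots,Y_L$, with each $\omega(Y_i)$ as close as desired to $w^i$.\\
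(iii) Let $\mathcal{N}_M(\eta)$ be the largest number of $\eta$-separated modes of a mixture of $M$ components, over all $m$. There exist $c_M,C_M>0$ such that, for $0<\eta\leq1$,
$$
c_M\,\eta^{-(M-1)/2}\,\leq\,\mathcal{N}_M(\eta)\,\leq\,C_M\,\eta^{-(M-1)/2}
$$
\end{proposition}
\pf For item (i), suppose that $v$ belongs to the sets with indices $i$ and $j$. Join $\omega(Y_i)$ to $v$, and $v$ to $\omega(Y_j)$, by segments. The image of this broken line under $\hat Y$ is a path from $Y_i$ to $Y_j$. By (\ref{eq:sandwich}), one has $p>e^{-\eta}p(Y_i)$ on its first part and $p>e^{-\eta}p(Y_j)$ on its second part. This contradicts $\eta$-separation.

For item (ii), by compactness, the hypothesis still holds for some $\eta'>\eta$. Let $\psi(v)=\max_i\sum_\mu v_\mu\log w^i_\mu$, so that
$$
H(v)+\psi(v)=-\min_i\,\KL(v|w^i)
$$
On $\bar D(w^i,\eta')$, this is equal to $-\KL(v|w^i)$. By Proposition \ref{prop:universal}, some balanced mixture on $\mathcal{P}_{2L}$ satisfies (\ref{eq:attain}) on the union of these sets, with $2\varepsilon<\eta'-\eta$. The maximum of $h$ over $\bar D(w^i,\eta')$ is at least $c-\varepsilon$. It is attained at a point where $\KL(\cdot|w^i)\leq2\varepsilon$, so it gives a mode $Y_i$ with $\log p(Y_i)\geq c-\varepsilon$. The image under $\omega$ of any path from $Y_i$ to $Y_j$ meets the set $\KL(\cdot|w^i)=\eta'$. At the corresponding point $Y$,
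$$
\log p(Y)\leq h(\omega(Y))\leq c-\eta'+\varepsilon<(c-\varepsilon)-\eta
$$
so the modes are $\eta$-separated. Taking $\varepsilon$ small brings $\omega(Y_i)$ close to $w^i$.

For the upper bound in item (iii), let $w$ and $w'$ be the membership vectors of two of the modes. The probability vector $v$ with entries proportional to $(w_\mu w'_\mu)^{1/2}$ satisfies
$$
\KL(v|w)+\KL(v|w')=-2\log\sum_\mu(w_\mu w'_\mu)^{1/2}
$$
By item (i), the left-hand side is at least $\eta$. The unit vectors $\sqrt w$ and $\sqrt{w'}$ are then at squared distance at least $2(1-e^{-\eta/2})\geq\eta/2$. Comparing volumes on the unit sphere of $\mathbb{R}^M$ gives the bound.

For the lower bound, Pinsker's inequality shows that $\bar D(w,\eta)$ lies within Euclidean distance $\sqrt{2\eta}$ of $w$. For small $\eta$, apply item (ii) to a grid of spacing $3\sqrt{2\eta}$ in a fixed closed ball inside $W$. The remaining values of $\eta$ are covered by decreasing $c_M$, since $\mathcal{N}_M(\eta)\geq1$. \epf

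\subsection{Upper bounds and comparison to Wishart mixtures}\label{subsec:upper}
The bounds in this paragraph follow the method of~\cite{aeh}. They rely on Khovanskii's theorem~\cite{khov}, in the following form, (a special case of~\cite{gv}, Corollary 3.3). Consider finitely many polynomials of degree at most $\beta$ in $z_1,\ldots,z_N$ and $e^{z_1},\ldots,e^{z_k}$. Their common zero set in $\mathbb{R}^N$ has at most
\begin{equation}\label{eq:khov}
2^{k^2}(C\beta)^N(C\beta N)^k
\end{equation}
connected components, where $C$ is an absolute constant. For Wishart distributions also, densities are taken with respect to Riemannian volume.

\begin{proposition}[Upper bounds]\label{prop:upper}
Consider mixtures of $M$ components on $\Pm$.\\
(i) A mixture of Riemannian Gaussian distributions has at most $2^{CM^2m^2}$ non-degenerate modes, where $C$ is an absolute constant.\\
(ii) A mixture of Wishart distributions has at most $C_M\,m^{2M+2}$ non-degenerate modes, where $C_M$ depends only on $M$.
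\end{proposition}
\pf In each case, the set of stationary points will be written as a continuous image of a zero set, to which (\ref{eq:khov}) applies. This bounds the number of its isolated points.

For item (i), the unknowns are $m\times m$ matrices $G$ and $U_\mu$, vectors $r_\mu\in\mathbb{R}^m$, and numbers $z_\mu$. The equations are
\begin{gather*}
U_\mu^\dagger U_\mu=I\hspace{1cm}\bar Y_\mu\cdot G=e^{r_\mu}\cdot U_\mu\hspace{1cm}2\sigma_\mu^2\,z_\mu=-|r_\mu|^2\\
\sum_\mu\frac{\varpi_\mu\,e^{z_\mu}}{\sigma_\mu^2\,\zeta(\sigma_\mu)}\;\diag(r_\mu)\cdot U_\mu=0
\end{gather*}
The first line forces $G$ to be invertible, and gives $\diag(r_\mu)\cdot U_\mu=\log(\bar Y_\mu\cdot G)$. The second line says that $I$ is stationary for the mixture with centres $\bar Y_\mu\cdot G$. Thus, $Y=(GG^\dagger)^{-1}$ maps the solution set onto the set of stationary points. Here, $\beta=4$, $k=M(m+1)$ and $N=(M+1)m^2+k$, which gives the stated bound.

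For item (ii), the weighted components have the form $\exp[\,c_\mu+\nu_\mu\log\det Y-\tr(A_\mu Y)]$, with $\nu_\mu>0$ and $A_\mu\in\Pm$. Denote their values at $Y$ by $e^{z_\mu}$, and let $z_0=\log\det Y$. Put $A=\sum_\mu e^{z_\mu}A_\mu$ and $\nu=\sum_\mu e^{z_\mu}\nu_\mu$. Then, $Y$ is stationary if and only if $Y=\nu A^{-1}$. This formula maps the solution set of
$$
e^{z_0}\det A=\nu^m\hspace{1.2cm}(z_\mu-c_\mu-\nu_\mu z_0)\det A+\nu\,\tr(A_\mu\,\mathrm{adj}\,A)=0
$$
onto the set of stationary points, where $\mathrm{adj}$ denotes the adjugate. Here, $\beta=m+1$ and $N=k=M+1$. \epf

\begin{thebibliography}{99}
\bibitem{said} S. Said, L. Bombrun, Y. Berthoumieu, and J. H. Manton, ``Riemannian Gaussian distributions on the space of symmetric positive definite matrices,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, no. 4, 2017. arXiv:1507.01760.
\bibitem{said2} S. Said, H. Hajri, L. Bombrun, and B. C. Vemuri, ``Gaussian distributions on Riemannian symmetric spaces: statistical learning with structured covariance matrices,'' \textit{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018.
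\bibitem{meer} R. Subbarao and P. Meer, ``Nonlinear mean shift over Riemannian manifolds,'' \textit{Int. J. Comput. Vis.}, vol. 84, no. 1, 2009.
\bibitem{cpw} M. \'A. Carreira-Perpi\~n\'an and C. K. I. Williams, ``An isotropic Gaussian mixture can have more modes than components,'' Technical report, School of Informatics, University of Edinburgh, 2003.
\bibitem{efr} H. Edelsbrunner, B. T. Fasy, and G. Rote, ``Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions,'' \textit{Discrete Comput. Geom.}, vol. 49, no. 4, 2013.
\bibitem{aeh} C. Am\'endola, A. Engstr\"om, and C. Haase, ``Maximum number of modes of Gaussian mixtures,'' \textit{Inf. Inference}, vol. 9, no. 3, 2020. arXiv:1702.05066.
\bibitem{ar} C. Am\'endola and J. I. Rodriguez, ``A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite,'' arXiv:2608.28558, 2026.
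\bibitem{ok} R. Okahara and K. Kobayashi, ``Three homoscedastic Gaussian components have at most four modes,'' arXiv:2610.15369, 2026.
\bibitem{rayren} S. Ray and D. Ren, ``On the upper bound of the number of modes of a multivariate normal mixture,'' \textit{J. Multivariate Anal.}, vol. 108, 2012.
\bibitem{raylindsay} S. Ray and B. G. Lindsay, ``The topography of multivariate normal mixtures,'' \textit{Ann. Statist.}, vol. 33, no. 5, 2005.
\bibitem{neal} R. M. Neal and G. E. Hinton, ``A view of the EM algorithm that justifies incremental, sparse, and other variants,'' in \textit{Learning in Graphical Models}. Kluwer, 1998.
\bibitem{klm} M. Kapovich, B. Leeb, and J. Millson, ``Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity,'' \textit{J. Differential Geom.}, vol. 81, no. 2, 2009.
\bibitem{gp} I. M. Gelfand and V. A. Ponomarev, ``Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space,'' in \textit{Hilbert Space Operators and Operator Algebras}. North-Holland, 1972.
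\bibitem{btn} A. Ben-Tal and A. Nemirovski, ``On polyhedral approximations of the second-order cone,'' \textit{Math. Oper. Res.}, vol. 26, no. 2, 2001.
\bibitem{yarotsky} D. Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \textit{Neural Networks}, vol. 94, 2017.
\bibitem{zadeh} N. Zadeh, ``A bad network problem for the simplex method and other minimum cost flow algorithms,'' \textit{Math. Programming}, vol. 5, 1973.
\bibitem{ds} Y. Disser and M. Skutella, ``The simplex algorithm is NP-mighty,'' in \textit{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2015.
\bibitem{bhatia} R. Bhatia, \textit{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{bh} M. R. Bridson and A. Haefliger, \textit{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{hirsch} M. W. Hirsch, \textit{Differential Topology}. Springer, 1976.
\bibitem{rock} R. T. Rockafellar, \textit{Convex Analysis}. Princeton University Press, 1970.
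\bibitem{khov} A. G. Khovanskii, \textit{Fewnomials}. American Mathematical Society, 1991.
\bibitem{gv} A. Gabrielov and N. Vorobjov, ``Complexity of computations with Pfaffian and Noetherian functions,'' in \textit{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}. Kluwer, 2004.
\bibitem{hj} R. A. Horn and C. R. Johnson, \textit{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \textit{J. Res. Nat. Bur. Standards}, vol. 49, no. 4, 1952.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:encode}}\label{app:encode}
A point $x\in\mathbb{R}^n$ will be represented by the diagonal matrix $e^{Tx}$. Three kinds of Busemann functions are needed. The first reproduces the objective functions, the second penalises violations of the constraints, and the third penalises matrices which are far from diagonal.

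Write $\ell_\mu(x)=\langle a_\mu,x\rangle+\alpha_\mu$, and let $\theta>0$ be a lower bound for the coordinates of the points of $\Omega$. Let $\lambda_j=(n+1-2j)/2$, and consider the Busemann function
$$
\Gamma(Z)=\langle\lambda,\Lambda(Z)\rangle=\sum_{j<n}\log\Delta_j(Z)-\frac{n-1}{2}\,\log\det Z
$$
Let $J$ be the permutation matrix which reverses the order of the coordinates.

\medskip
--- \textbf{Linear functions}\,: for $a\in\mathbb{R}^n$, take for $s$ in (\ref{eq:busemann}) the non-increasing rearrangement of $a$, and for $A$ the corresponding permutation matrix. This gives a Busemann function $b_a$ with $b_a(e^x)=\langle a,x\rangle$.

\medskip
--- \textbf{The constraints}\,: let $A$ be lower triangular, with unit diagonal and $A_{ij}=e^{-Tc_{ij}/2}$ for $i>j$, where $e^{-\infty}=0$. Put $G_1(Z)=\Gamma(Z\cdot A)$. The matrix $X=e^{Tx/2}A\,e^{-Tx/2}$ is lower triangular with unit diagonal, and
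$$
X_{ij}^2=e^{T(x_i-x_j-c_{ij})}\ \ \mbox{ for }i>j\hspace{1.2cm}e^{Tx}\cdot A=(X^\dagger X)\cdot e^{Tx/2}
$$
By (\ref{eq:shift}), it follows that
$$
G_1(e^{Tx})=T\langle\lambda,x\rangle+V_1(x)\hspace{1.2cm}V_1(x)=\sum_{j<n}\log\Delta_j(X^\dagger X)
$$
By the Cauchy-Binet formula, $\Delta_j(X^\dagger X)$ is the sum of the squares of the $j\times j$ minors of the first $j$ columns of $X$. Rows $1,\ldots,j$ give the minor $1$. For $i>j$, rows $1,\ldots,j-1,i$ give the minor $X_{ij}$. Therefore,
$$
V_1(x)\,\geq\,T\,\max_{i>j}\,(x_i-x_j-c_{ij})_+
$$
where $(\cdot)_+$ is the positive part. If $x\in Q$, all entries of $X$ lie in $[0,1]$, so $V_1(x)\leq C_n$, a constant depending only on $n$.

The same construction, with the coordinates reversed, gives a Busemann function $G_2$ of slope $\lambda$, such that $G_2(e^{Tx})=-T\langle\lambda,x\rangle+V_2(x)$. The function $V_2$ satisfies the same bounds as $V_1$, with $i<j$ instead of $i>j$.

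\medskip
--- \textbf{Confinement to diagonal matrices}\,: let $\Delta_j^*(Z)$ be the trailing $j\times j$ minor of $Z$, and
$$
R(Z)=\Gamma(Z)+\Gamma(Z\cdot J)=\sum_{j<n}\log\frac{\Delta_j(Z)\,\Delta^*_{n-j}(Z)}{\det Z}
$$
This function vanishes on diagonal matrices. Koteljanskii's inequality, (see~\cite{hj}, Section 7.8), for the index sets $\lbrace1,\ldots,j+1\rbrace$ and $\lbrace j+1,\ldots,n\rbrace$, states that $Z_{j+1,j+1}\det Z\leq\Delta_{j+1}\Delta^*_{n-j}$. The $j$th term of $R$ is thus at least $\log(Z_{j+1,j+1}\Delta_j/\Delta_{j+1})$. Summing over $j$, and using Hadamard's inequality,
$$
R(Z)\,\geq\,\log\frac{Z_{11}\cdots Z_{nn}}{\det Z}\,\geq\,0
$$
Define $x$ by $e^{Tx_i}=Z_{ii}$. The eigenvalues of $Z\cdot e^{-Tx/2}$ have sum $n$ and product at least $e^{-R(Z)}$, so they lie between $n^{1-n}e^{-R(Z)}$ and $n$. Hence,
\begin{equation}\label{eq:confine}
e^{-r}\,e^{Tx}\preceq Z\preceq e^{r}\,e^{Tx}\hspace{1cm}\mbox{with }r=R(Z)+n\log n
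\end{equation}

\medskip
--- \textbf{Conclusion}\,: for constants $\kappa,\kappa'>0$, define
\begin{align*}
f_1&=\kappa\,G_1+b_{a_1-\kappa\lambda}+T\alpha_1 & f_3&=\langle a_3,\Lambda\rangle+\kappa'R+T\alpha_3\\
f_2&=\kappa\,G_2+b_{a_2+\kappa\lambda}+T\alpha_2 & f_\mu&=b_{a_\mu}+T\alpha_\mu\quad\mbox{for }\mu>3
\end{align*}
When $\kappa'$ is so large that $a_3+\kappa'\lambda$ is non-increasing, $f_3$ is the sum of two Busemann functions, with slopes $a_3+\kappa'\lambda$ and $\kappa'\lambda$. The other $f_\mu$ are visibly such sums, and no slope involves $T$. On diagonal matrices,
\begin{equation}\label{eq:diag}
\sum_\mu w_\mu f_\mu(e^{Tx})=T\sum_\mu w_\mu\ell_\mu(x)+\kappa\,(w_1V_1(x)+w_2V_2(x))
\end{equation}
At a minimiser $x\in Q$ of (\ref{eq:lp}), this is at most $-T\psi(w)+\kappa C_n$. This is the required upper bound.

For the lower bound, let $v(x)=\max_{i\neq j}(x_i-x_j-c_{ij})_+$. By Hoffman's theorem~\cite{hoffman}, the distance from any $x$ to $Q$ is at most $C_Q\,v(x)$, where $C_Q$ depends only on the system (\ref{eq:Q}). Thus, for $w\in\Omega$,
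$$
\sum_\mu w_\mu\ell_\mu(x)\geq-\psi(w)-C_Q\,v(x)\max_\mu|a_\mu|\hspace{1.2cm}w_1V_1(x)+w_2V_2(x)\geq\theta\,T\,v(x)
$$
Fix $\kappa$ with $\theta\kappa\geq C_Q\max_\mu|a_\mu|$. Then, (\ref{eq:diag}) is at least $-T\psi(w)$ for all $x$.

Finally, let $Z$ be arbitrary. Apply (\ref{eq:lip}) and (\ref{eq:confine}) to every term of the $f_\mu$, except the term $\kappa'R$. This gives a constant $C_0$, independent of $T$ and $\kappa'$, such that
$$
\sum_\mu w_\mu f_\mu(Z)\,\geq\,-T\psi(w)-C_0\,(R(Z)+n\log n)+\theta\kappa'R(Z)
$$
Choose $\kappa'$ so that also $\theta\kappa'\geq C_0$. The right-hand side is then at least $-T\psi(w)-C_0\,n\log n$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:double}}\label{app:double}
The functions $B_\mu$ will contain a large term which keeps $Y\in\mathcal{P}_{2n}$ close to a matrix of the form $I_2\otimes Z=\diag(Z,Z)$. The two Busemann functions which make up $f_\mu$ are then evaluated on the two copies of $Z$. It is here that three components are needed.

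Let $u_1=(1,0)^\dagger$, $u_2=(0,1)^\dagger$, and $u_\mu=(1,\mu-2)^\dagger$ for $\mu\geq3$. For $Y\in\mathcal{P}_{2n}$, define
$$
Z_\mu=(u_\mu\otimes I_n)^\dagger\,Y\,(u_\mu\otimes I_n)\hspace{1.2cm}N_\mu(Y)=2\log\det Z_\mu-\log\det Y
$$
Put $P_{\mu\nu}=(N_\mu+N_\nu)/2$ for $\mu\neq\nu$, and $P=P_{12}+P_{13}+P_{23}=N_1+N_2+N_3$.

\medskip
--- \textbf{$P$ controls the distance to $I_2\otimes Z_1$}\,: the matrix $X=Y\cdot([u_\mu\ u_\nu]\otimes I_n)$ has diagonal blocks $Z_\mu$ and $Z_\nu$. Let $D=\diag(Z_\mu,Z_\nu)$. The matrix $D^{-1/2}XD^{-1/2}$ has identity diagonal blocks, so its eigenvalues are $1\pm\gamma_i$, where $\gamma_1,\ldots,\gamma_n\in[0,1)$ are the singular values of its off-diagonal block. Taking determinants,
$$
\det[u_\mu\ u_\nu]^{2n}\;e^{-P_{\mu\nu}}=\prod_i(1-\gamma_i^2)
$$
Since $\det[u_\mu\ u_\nu]$ is a non-zero integer, $P_{\mu\nu}\geq0$ and $1-\gamma_i\geq\frac12e^{-P_{\mu\nu}}$ for each $i$. Therefore,
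\begin{equation}\label{eq:fischer}
\tfrac12\,e^{-P_{\mu\nu}}D\,\preceq\,X\,\preceq\,2D
\end{equation}
Evaluate the left inequality on vectors of the form $(-a,a)$, for the pairs $(1,3)$ and $(2,3)$. As $u_3-u_1=u_2$ and $u_3-u_2=u_1$, this gives
$$
Z_2\succeq\tfrac12\,e^{-P_{13}}Z_1\hspace{1.2cm}Z_1\succeq\tfrac12\,e^{-P_{23}}Z_2
$$
For the pair $(1,2)$, one has $X=Y$. Substituting the last two inequalities into (\ref{eq:fischer}) yields
\begin{equation}\label{eq:close}
\tfrac14\,e^{-P(Y)}\,(I_2\otimes Z_1)\,\preceq\,Y\,\preceq\,4\,e^{P(Y)}\,(I_2\otimes Z_1)
\end{equation}

\medskip
--- \textbf{Weights in $W$ control $P$}\,: the closure of $W$ is a polytope, whose vertices are the vectors with two entries equal to $1/2$ and all others zero. Since $P_{\mu\nu}\geq0$, it follows that $\sum_\mu w_\mu N_\mu\geq0$ for every $w\in W$.

Fix a compact set $\Omega'\subset W$ which contains $\Omega$ in its interior. For some $\theta>0$, the vector $(w-\theta\,(1,1,1,0,\ldots,0))/(1-3\theta)$ belongs to $W$ for all $w\in\Omega'$. Accordingly,
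\begin{equation}\label{eq:coercive}
\sum_\mu w_\mu N_\mu(Y)\,\geq\,\theta\,P(Y)\hspace{1cm}\mbox{for }w\in\Omega'
\end{equation}

\medskip
--- \textbf{Definition of the $B_\mu$}\,: write
$$
f_\mu(Z)=\langle\tau_\mu,\Lambda(Z\cdot A_\mu)\rangle+\langle\tau'_\mu,\Lambda(Z\cdot A'_\mu)\rangle+c_\mu
$$
where $\tau_\mu$ and $\tau'_\mu$ are non-increasing. Fix invertible $2\times2$ matrices $S_\mu$ with first column $u_\mu$, and put
$$
F_\mu=(S_\mu\otimes I_n)\,\diag(A_\mu,A'_\mu)\hspace{1.2cm}g_\mu(Y)=\langle(\tau_\mu,\tau'_\mu),\Lambda(Y\cdot F_\mu)\rangle+c_\mu
$$
Assume that $e^{-r}(I_2\otimes Z)\preceq Y\preceq e^r(I_2\otimes Z)$. Since $(I_2\otimes Z)\cdot(S_\mu\otimes I_n)=(S_\mu^\dagger S_\mu)\otimes Z$, the same inequalities hold for $Y\cdot(S_\mu\otimes I_n)$, with $r$ increased by a constant depending only on $S_\mu$. Also, for a block diagonal matrix, $\Lambda$ is obtained by concatenating its values on the blocks. Applying (\ref{eq:lip}) with $A=\diag(A_\mu,A'_\mu)$ therefore gives
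\begin{equation}\label{eq:soft}
|\,g_\mu(Y)-f_\mu(Z)|\,\leq\,C_1\,(r+1)
\end{equation}
where $C_1$ depends on the slopes, but not on $A_\mu$, $A'_\mu$ or $c_\mu$.

Let $\chi=(1,\ldots,1,-1,\ldots,-1)$, with $n$ entries of each sign. The leading $n\times n$ block of $Y\cdot F_\mu$ is $Z_\mu\cdot A_\mu$. Thus, $\langle\chi,\Lambda(Y\cdot F_\mu)\rangle$ differs from $N_\mu(Y)$ by a constant. It follows that
$$
B_\mu=K_\mu N_\mu+g_\mu
$$
has the form (\ref{eq:busemann}), with slope $s_\mu=K_\mu\chi+(\tau_\mu,\tau'_\mu)$, which is non-increasing when $K_\mu$ is large.

For large $K$, choose $K_\mu>0$ so that $|s_\mu|=\rho$, where $\rho=K\sqrt{2n}$. Then, $K_\mu/K\to1$ as $K\to\infty$. For $K$ large enough and all $w\in\Omega$, the numbers $w_\mu K_\mu$ have sum at least $K/2$, and after normalisation they form a point of $\Omega'$. Fix such a $K$, with every $s_\mu$ non-increasing and $\theta K/2\geq C_1$. This choice depends only on $\Omega$ and on the slopes.

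\medskip
--- \textbf{Conclusion}\,: let $w\in\Omega$. For any $Y$, (\ref{eq:close}), (\ref{eq:coercive}) and (\ref{eq:soft}) give
\begin{align*}
\sum_\mu w_\mu B_\mu(Y)&\geq\frac{\theta K}{2}\,P(Y)+\sum_\mu w_\mu f_\mu(Z_1)-C_1\,(P(Y)+\log4+1)\\
&\geq\inf_Z\sum_\mu w_\mu f_\mu(Z)-3\,C_1
\end{align*}
Conversely, $N_\mu(I_2\otimes Z)=4n\log|u_\mu|$ for every $Z$. By (\ref{eq:soft}) with $r=0$,
$$
\sum_\mu w_\mu B_\mu(I_2\otimes Z)\,\leq\,\sum_\mu w_\mu f_\mu(Z)+C_1+4n\max_\mu K_\mu\log|u_\mu|
$$
Taking the infimum over $Z$ completes the proof. \hfill$\blacksquare$

\end{document}
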